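\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\proj}{Proj}

\title{Accelerated Projection for Decentralized Optimization\\ over Networks with Independent Random Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

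\begin{document}
\maketitle

\begin{abstract}
The communication complexity of decentralized optimization grows as $\sqrt\chi$ on a fixed network with condition number $\chi$, and as $\chi$ on a network that changes arbitrarily. We show that the square root survives when undirected links appear independently of each other and of the past, with arbitrary and unknown probabilities. The only connectivity requirement is that a sampled graph has normalized spectral gap at least $1/\chi$ with probability $1/2$, for a known $\chi$. After a randomized preprocessing of $\tilde O(\sqrt\chi)$ rounds, a linear iteration reaches mean-square consensus accuracy $\eps$ in $O(\sqrt\chi\log(1/\eps))$ rounds. Each message holds one vector and a label of logarithmic length. For smooth strongly convex local functions with condition number $\kappa$, this gives $O(\sqrt{\chi\kappa}\log(\kappa/\eps))$ further rounds, a rate that is optimal even on fixed networks. The main step is a matrix inequality: reweighting the mean graph by truncated $\ell_1$ Lewis weights, which makes momentum stable, retains the spectral gap of a typical sample up to a constant.
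\end{abstract}

\section{Introduction}

The complexity of smooth strongly convex optimization over a fixed network is well understood. If the local functions have condition number $\kappa$ and the network has condition number $\chi$, then $\Theta(\sqrt{\chi\kappa}\log(1/\eps))$ communication rounds are necessary and sufficient \cite{scaman,ksr}. One square root comes from accelerating the optimization method, and the other from accelerating consensus.

For time-varying networks, Rogozin and Gasnikov \cite{rg} separated these two tasks. Their method runs gradient descent in an outer loop and uses gossip to project approximately onto the consensus subspace. They asked whether either loop can be accelerated, and suggested randomized gossip as a way to compute the projection. The outer loop was accelerated in \cite{towards,lilin,kovalev}. For the projection, the answer is negative in the worst case: $\Omega(\chi\sqrt\kappa\log(1/\eps))$ rounds are needed \cite{kovalev}, even if only two edges change per round \cite{markov}. Acceleration returns if the graphs share a connected spanning subgraph \cite{metelev}, or if changes are small or rare \cite{wave}.

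Random link failures generally meet none of these conditions, and the accelerated bounds known for them involve additional parameters. Let $\bar\lambda$ and $\bar\chi$ be the spectral gap and the condition number of the mean graph. For Markovian networks, Metelev et al.\ \cite{markov} obtain the network factor $\tilde O(t_{\rm mix}(\sqrt{\bar\chi}+\rho^2/\bar\lambda^2))$, where $\rho$ bounds the deviation of the gossip matrix from its mean. Randomized pairwise gossip is accelerated in \cite{hendrikx,loizou,even}. The bound of Even et al.\ \cite{even} is $O(\sqrt{R_{\max}/\bar\lambda})$, where $R_{\max}$ is the largest effective resistance of an edge in the mean graph. Both expressions can exceed $\sqrt\chi$ by a polynomial factor (Remark \ref{rem:example}).

In this paper we prove that such parameters are unnecessary for independent links. \emph{If a random graph with independent links has normalized spectral gap at least $1/\chi$ with probability $1/2$, and it is redrawn independently at every round, then averaging is possible at the rate $1/\sqrt\chi$ of a fixed graph.} The link probabilities may be arbitrarily small and uneven. The nodes do not know them: a one-time preprocessing of $\tilde O(\sqrt\chi)$ rounds finds all that is needed. The result extends to networks that are connected only over windows of $B$ rounds, as in \cite{rg}, where the network factor becomes $B\sqrt\chi$.

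Several ingredients come from earlier work. Free edge parameters in the momentum step, constrained by effective resistances, appear in the pairwise method of Hendrikx, Bach and Massouli\'e \cite{hendrikx}. Our parameters are a truncated form of $\ell_1$ Lewis weights, and we compute them by the contractive iteration of Cohen and Peng \cite{cp}. Random embeddings for resistances are due to Spielman and Srivastava \cite{ss}, and resistances are used to speed up gossip on fixed graphs in \cite{aybat}. The outer loop is a variant of the primal-dual method of \cite{ksr}. The new parts are the comparison between the reweighted mean graph and a single sample (Theorem \ref{th:gap}), and a way to learn the weights over the changing network at the accelerated speed (Theorem \ref{th:weights}).

Section \ref{sec:idea} explains the approach, and Section \ref{sec:prelim} states the assumptions. Section \ref{sec:method} presents the algorithms and their guarantees, which are collected in Theorem \ref{th:main}. The longer proofs are in the appendices.

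\section{Accelerating the Projection}\label{sec:idea}

Node $i$ holds a function $f_i$, and the nodes jointly solve
\begin{align}\label{problem}
f(x)=\sum_{i=1}^n f_i(x)\longrightarrow\min_{x\in\RR^d}.
\end{align}
Following \cite{rg}, we write $X=[x_1,\ldots,x_n]\in\RR^{d\times n}$ for the local copies, $F(X)=\sum_i f_i(x_i)$, and $K=\{X: x_1=\ldots=x_n\}$. Then \eqref{problem} is the minimization of $F$ over $K$, and we denote its solution by $X^*$. The projection $\proj_K$ replaces each column by the average of all columns.

Let $H_k$ be a scaled Laplacian of the graph at round $k$. We approximate $\proj_K$ by the recursion
\begin{align}\label{eq:rec}
Y_k=(1-\sigma)X_k+V_k,\qquad X_{k+1}=Y_k-Y_kH_k,\qquad V_{k+1}=V_k-Y_kA_k .
\end{align}
For $A_k=H_k$ this is Nesterov's method with momentum $1-\sigma$. We instead obtain $A_k$ from $H_k$ by multiplying the weight of each link $e$ by a number $c_e$.

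Informally, these numbers must balance two effects. When a link appears, the update of $X$ removes an amount of energy proportional to the squared disagreement across it. The random update of $V$ adds $c_e^2R_e$ times as much, where $R_e$ is the effective resistance of $e$ in the graph $A=\EE A_k$. Stability therefore asks for $c_e\lesssim R_e^{-1/2}$. The rate is then the square root of the spectral gap of $A$, so we take the weights as large as stability allows.

Reducing the weights raises the resistances, which forces further reductions, so one may fear that the gap of $A$ collapses. We show that it remains comparable to the gap of a sampled graph. Given a vector of small energy in $A$, we deform it randomly so that it is nearly constant across those high-resistance links that happen to be present. The links are treated in order of increasing resistance, which keeps later corrections from undoing earlier ones. The deformed vector has small energy in the sample.

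\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Objective Functions}

We use the Euclidean norm for vectors, the Frobenius norm on $\RR^{d\times n}$, and $\|x\|_S^2=\ip{x}{Sx}$. The standard basis of $\RR^n$ is $\mathbf e_1,\ldots,\mathbf e_n$, and $\one$ is the vector of ones. For a Laplacian, $\lambda_2$ is its smallest eigenvalue on $\one^\perp$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors. The following assumption is needed only for the outer loop.

\begin{assum}\label{as:f}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.
\end{assum}

\subsection{Random Network}

Every pair $e=\{i,j\}$ of the $n\ge2$ nodes has a probability $p_e\in[0,1]$ and a fixed weight $w_e\in(0,1]$. Let $\xi_e(k)\in\{0,1\}$ indicate that $e$ belongs to the graph $\cG_k$ of round $k$. In this case its endpoints may exchange one message in each direction. The Laplacian of $\cG_k$ is
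\[
\cL(k)=\sum_{e=\{i,j\}}\xi_e(k)\,w_e\,(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .
\]

\begin{assum}\label{as:net}
The network has the following properties.
\begin{enumerate}
\item The variables $\xi_e(k)$ are independent over all $e$ and $k$, and $\PP(\xi_e(k)=1)=p_e$.
\item The weights are normalized: $\sum_{e\ni i}p_ew_e\le1$ for every node $i$.
\item For some integer $B\ge1$ and some $\chi\ge1$,
\[
\PP\Big(\lambda_2\big(\cL(0)+\ldots+\cL(B-1)\big)\ge1/\chi\Big)\ge\frac12 .
\]
\end{enumerate}
\end{assum}

The nodes share a round counter and have private randomness. They know $B$, $\chi$, $n$ (upper bounds suffice) and the weights $w_e$ of their own active links. They know nothing else about the probabilities $p_e$.

A fixed graph is the case $p_e\in\{0,1\}$, $B=1$. If its Laplacian is scaled to have norm one, $\chi$ is its usual condition number. The next statement relates $\chi$ to the parameter $\delta$ of \cite{rg}.

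\begin{prop}\label{prop:delta}
Let $W(k)$ be symmetric matrices with $0\preceq W(k)\preceq I$, $W(k)\one=\one$ and $I-W(k)\preceq\nu\cL(k)$ for some $\nu\ge1$. Suppose that
\[
\sigma_{\max}\big(W(B-1)\cdots W(0)-\tfrac1n\one\one^\top\big)\le\delta<1
\]
with probability at least $1/2$. Then part 3 of Assumption \ref{as:net} holds with $\chi=8\nu/(1-\delta)$.
\end{prop}

\begin{proof}
Work on the given event. Let $x_0\perp\one$ be a unit vector, $x_{k+1}=W(k)x_k$ and $G_k=I-W(k)$. Since $G_k^2\preceq G_k$,
\[
\|x_{k+1}-x_0\|^2-\|x_k-x_0\|^2\le-\|x_k\|_{G_k}^2+2\ip{x_0}{G_kx_k}\le-\tfrac12\|x_k\|_{G_k}^2+2\|x_0\|_{G_k}^2 .
\]
Summing over $k<B$ gives $\sum_k\|x_k\|_{G_k}^2\le4\sum_k\|x_0\|_{G_k}^2$. Hence
\[
1-\delta\le1-\|x_B\|^2\le2\sum_k\|x_k\|_{G_k}^2\le8\nu\sum_k\|x_0\|_{\cL(k)}^2 .\qedhere
\]
\end{proof}

For $W(k)=I-\cL(k)\succeq0$ one has $\nu=1$. If the expected degrees are at most $\nu$, the choice $w_e=1/\nu$ covers all nonnegative, symmetric, positive semidefinite mixing matrices supported on the graphs.

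\subsection{Momentum Weights}

For $e=\{i,j\}$ put $b_e=\frac14\sqrt{w_e}\,(\mathbf e_i-\mathbf e_j)$, and let
\[
H_k=\sum_e\xi_e(k)b_eb_e^\top=\tfrac1{16}\cL(k),\qquad H=\EE H_k .
\]
By the normalization, $\|b_e\|^2\le\frac18$ and $H\preceq\frac18I$. Fix $\sigma\in(0,\frac14]$. A \emph{weight vector} is a family $c=(c_e)$ with $\sigma\le c_e\le\frac14$. Define
\begin{align*}
A_k(c)&=\sum_e\xi_e(k)c_eb_eb_e^\top, & A(c)&=\EE A_k(c), \qquad S(c)=A(c)+\sigma^2I,\\
R_e(c)&=b_e^\top S(c)^{-1}b_e, & \Phi_e(c)&=\min\Big\{\frac14,\ \frac1{\sqrt{8R_e(c)}}\Big\}.
\end{align*}
Since $R_e(c)\le1/(8\sigma^2)$, we always have $\Phi_e(c)\ge\sigma$.

\begin{defn}
A weight vector $c$ is \textbf{stable} if $c\le\Phi(c)$. For $\Gamma\ge1$, it is \textbf{$\Gamma$-saturated} if $\Phi(c)\le\Gamma c$. Both inequalities are coordinatewise.
\end{defn}

Without truncation, regularization and constants, the equation $c=\Phi(c)$ says that $p_e/c_e$ are the $\ell_1$ Lewis weights of the vectors $p_eb_e$; see \cite{cp}.

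\section{Decentralized Method with Accelerated Projection}\label{sec:method}

\subsection{Finding an Accelerated Projection}

Our central result is that saturated weights retain the spectral gap of the sampled network.

\begin{thm}\label{th:gap}
Let Assumption \ref{as:net} hold and let $c$ be $\Gamma$-saturated. Then
\[
\lambda_2(A(c))+\sigma^2\ge\frac1{(400\,\Gamma B)^2\chi}.
\]
\end{thm}

The proof is in Appendix \ref{ap:gap}. With such weights, the projection is computed as follows.

\begin{algorithm}[H]
\caption{Accelerated Consensus}\label{alg:cons}
\begin{algorithmic}[1]
\REQUIRE $Z\in\RR^{d\times n}$, a weight vector $c$, a number of rounds $T$.
\STATE $X_0=0$, $V_0=Y_0=\sigma Z$
\FOR{$k=0,\ldots,T-1$}
\STATE $X_{k+1}=Y_k-Y_kH_k$, \quad $V_{k+1}=V_k-Y_kA_k(c)$
\STATE $Y_{k+1}=(1-\sigma)X_{k+1}+V_{k+1}$
\ENDFOR
\RETURN $\cM Z=Y_T/\big(1-(1-\sigma)^{T+1}\big)$
\end{algorithmic}
\end{algorithm}

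Both products in line 3 are obtained from one exchange of the columns of $Y_k$.

\begin{thm}\label{th:cons}
Let Assumption \ref{as:net} hold, let $\sigma=(600\,\Gamma B\sqrt\chi)^{-1}$, and let $c$ be stable and $\Gamma$-saturated. For $\eps\in(0,1)$ take $T=\lceil57\sigma^{-1}\log_2(16/\eps)\rceil$. Then the random linear map $\cM$ is the identity on $K$ and maps $K^\perp$ into itself. Its mean $\EE\cM$ is self-adjoint, and for every $Z$
\[
\EE\|\cM Z-\proj_K(Z)\|^2\le\eps\,\|Z-\proj_K(Z)\|^2 .
\]
\end{thm}

The proof is in Appendix \ref{ap:cons}.

\subsection{Learning the Weights}

A link may be too rare to appear even once during preprocessing, so its probability cannot be estimated. We therefore give each node a short \emph{label} and make $c_e$ a function of $w_e$ and the labels of the two endpoints. Labels accompany all messages. They consist of outputs of the following procedure, which is the adjoint of a regularized form of \eqref{eq:rec}, driven by noise.

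\begin{algorithm}[H]
\caption{Probe}\label{alg:probe}
\begin{algorithmic}[1]
\REQUIRE A weight vector $c$.
\STATE $\alpha=\zeta=0\in\RR^n$
\FOR{$\lceil56/\sigma\rceil$ consecutive rounds $k$}
\STATE Draw independent $g,g'\sim N(0,I_n)$ and $g_e\sim N(0,1)$
\STATE $u=(I-H_k)\alpha-(A_k(c)+\sigma^2I)\zeta+g+\sqrt\sigma g'+\sum_e\xi_e(k)g_eb_e$
\STATE $\alpha\leftarrow(1-\sigma)u-g$, \quad $\zeta\leftarrow\zeta+u$
\ENDFOR
\RETURN $\zeta$
\end{algorithmic}
\end{algorithm}

Node $i$ stores the $i$th coordinates. The endpoints of an active link obtain $g_e$ as the difference of two independent $N(0,\frac12)$ numbers, one sent by each. Note that $\ip{\zeta}{b_e}^2=w_e(\zeta_i-\zeta_j)^2/16$ depends only on data at the endpoints.

Fix a failure probability $\beta\in(0,1)$. Set
\[
m_0=3\cdot10^6,\qquad\theta=\sqrt{2560\,m_0},\qquad J=\lceil\log_2\log_2(1/\sigma)\rceil,
\]
and let $\ell$ be the least odd integer with $\ell\ge6\log(n^2J/\beta)$.

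\begin{algorithm}[H]
\caption{Learning the Weights}\label{alg:weights}
\begin{algorithmic}[1]
\STATE $c_e=\sigma$ for all $e$
\FOR{$J$ stages}
\STATE Run Algorithm \ref{alg:probe} with weights $c$ a total of $\ell m_0$ times, one run after another, to get $\zeta^{s,t}$ for $s\le\ell$, $t\le m_0$
\STATE Node $i$ replaces its label by $(\zeta_i^{s,t})_{s,t}$. The new labels define the new weights:
\[
\hat R_e=128\operatorname*{median}_{s}\sum_{t}\ip{\zeta^{s,t}}{b_e}^2,\qquad
\hat\Phi_e=\min\Big\{\frac14,\frac1{\sqrt{8\hat R_e}}\Big\},\qquad
c_e\leftarrow\max\Big\{\sigma,\frac{\hat\Phi_e}{\theta}\Big\}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:weights}
Let parts 1 and 2 of Assumption \ref{as:net} hold and let $\sigma\in(0,\frac14]$. Algorithm \ref{alg:weights} takes $O(J\ell/\sigma)$ rounds, with $O(\ell)$ numbers per message. With probability at least $1-\beta$, its final weights are stable and $2\theta^4$-saturated.
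\end{thm}

The proof is in Appendix \ref{ap:weights}. The saturation constant does not depend on $\sigma$. From now on we fix $\Gamma=2\theta^4$ and $\sigma=(600\,\Gamma B\sqrt\chi)^{-1}$.

\subsection{Outer Loop}

The method of \cite{rg} computes every projection to an accuracy proportional to $\eps$. Adding a dual variable, as in \cite{ksr}, makes a constant relative accuracy sufficient. Our projection is random and contracts only in mean square, so we give a separate analysis. Let $\tau=1/(5\sqrt\kappa)$, and let $\cM_k$ denote a fresh run of Algorithm \ref{alg:cons} with accuracy $1/400$.

\begin{algorithm}[H]
\caption{Decentralized Accelerated Method}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $X_0=Z_0=[x_0,\ldots,x_0]$, \quad $\Lambda_0=0$
\FOR{$k=0,\ldots,N-1$}
\STATE $U_k=(X_k+\tau Z_k)/(1+\tau)$
\STATE $\tilde Z_k=(1-\tau)Z_k+\tau U_k-\frac\tau\mu\big(\nabla F(U_k)+\Lambda_k\big)$
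\STATE $\Delta_k=\frac12(\tilde Z_k-\cM_k\tilde Z_k)$
\STATE $Z_{k+1}=\tilde Z_k-\Delta_k$, \quad $\Lambda_{k+1}=\Lambda_k+\frac\mu\tau\Delta_k$, \quad $X_{k+1}=(1-\tau)X_k+\tau Z_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:outer}
Let Assumption \ref{as:f} and the hypotheses of Theorem \ref{th:cons} hold. Put $r_0^2=\|X_0-X^*\|^2+\|\nabla F(X^*)\|^2/L^2$. Then
\[
\EE\|X_N-X^*\|^2\le3\kappa r_0^2\exp\Big(-\frac N{25\sqrt\kappa}\Big).
\]
\end{thm}

The proof is in Appendix \ref{ap:outer}.

\subsection{Overall Complexity}

The rounds after preprocessing are independent of the labels. Theorems \ref{th:cons}--\ref{th:outer} therefore combine into the main result.

\begin{thm}\label{th:main}
Let Assumption \ref{as:net} hold and let $\beta\in(0,1)$. Preprocessing takes $O(B\sqrt\chi\,J\ell)$ rounds, where $J=O(\log\log(4B\chi))$ and $\ell=O(\log(nJ/\beta))$. With probability at least $1-\beta$, it yields labels of $O(\ell)$ numbers such that, conditionally on the labels, the following statements hold.
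\begin{enumerate}
\item For every $Z$ and $\eps\in(0,\frac12]$, Algorithm \ref{alg:cons} preserves the average exactly and multiplies the expected squared distance to $K$ by at most $\eps$ in
\[
O\big(B\sqrt\chi\,\log(1/\eps)\big)\quad\text{rounds.}
\]
\item Under Assumption \ref{as:f}, for every $\eps\in(0,r_0^2]$, Algorithm \ref{alg:outer} reaches $\EE\|X_N-X^*\|^2\le\eps$ with $O(\sqrt\kappa\log(3\kappa r_0^2/\eps))$ gradient evaluations per node and
\[
O\Big(B\sqrt{\chi\kappa}\,\log\frac{3\kappa r_0^2}{\eps}\Big)\quad\text{rounds.}
\]
\end{enumerate}
In both cases a message consists of one vector of $\RR^d$ and one label.
\end{thm}

\begin{rem}
Fixed networks satisfy Assumption \ref{as:net} with $B=1$. On them, black-box first-order methods need $\Omega(\sqrt{\chi\kappa}\log(1/\eps))$ rounds and $\Omega(\sqrt\kappa\log(1/\eps))$ gradient evaluations in the worst case \cite{scaman}. So for $B=1$ both bounds in part 2 are optimal up to constants as $\eps\to0$. In the setting of Proposition \ref{prop:delta}, part 1 replaces the factor $B/\log(1/\delta)\approx B/(1-\delta)$ of \cite{rg} by $B\sqrt{\nu/(1-\delta)}$.
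\end{rem}

\begin{rem}\label{rem:example}
Take a cycle with $w_e=\frac12$ in which one link has probability $1/n$ and the others have probability $1-1/(2n)$. A sample contains the spanning path with probability at least $\frac12$. Thus $B=1$, $\chi=O(n^2)$, and our network factor is $O(n)$. The graph changes in a constant fraction of the rounds, and no link is permanent. The mean graph has $\bar\lambda\asymp n^{-2}$ and $R_{\max}\asymp n$, and $\rho\asymp1$. The quantities quoted in the introduction are therefore $\sqrt{R_{\max}/\bar\lambda}\asymp n^{3/2}$ and $\rho^2/\bar\lambda^2\asymp n^4$. In this example the rare link could be discarded by hand. In general this is not possible, since a cut may consist entirely of rare links.
\end{rem}

\subsection{Extension to Links with Memory}

If a message may carry up to $n$ vectors, independence in time can be dropped at the price of a factor $\log n$. The argument is the principle of deferred decisions, as used for independent cascades in \cite{kkt}.

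\begin{prop}\label{prop:memory}
Suppose that the sequences $(\xi_e(k))_{k\ge0}$ of different links are independent and that $\PP(\xi_e(k)=1)=p_e$ for all $k$, with arbitrary dependence in $k$. Suppose that $\cG_0$ is connected and $\lambda_{\max}(\cL(0))\le\chi\lambda_2(\cL(0))$ with probability at least $1-\beta$. If the nodes forward all vectors they know, then with probability at least $1-n\beta$ each of them can compute the exact average after $D=\lceil\sqrt\chi\log(2n)\rceil$ rounds.
\end{prop}

\begin{proof}
A connected graph with Laplacian condition number at most $\chi$ has diameter at most $D$ \cite{cfm}. Indeed, a Chebyshev polynomial of degree $D$ in its Laplacian is within $2e^{-2D/\sqrt\chi}<1/n$ of $\frac1n\one\one^\top$ in operator norm, so all its entries are positive.

Fix a node $i$ and let $N_0=\{i\}$. Let $N_{k+1}$ consist of the nodes outside $N_0\cup\ldots\cup N_k$ that have a $\cG_k$-neighbor in $N_k$. Each link is inspected in at most one round. Whether it is inspected in round $k$ depends only on the other links inspected earlier. Hence the sets $N_k$ have the same joint law as the breadth-first layers of $\cG_0$ from $i$. Nodes of $N_k$ hold the vector of $i$ after $k$ rounds, and a union bound over $i$ finishes the proof.
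\end{proof}

\section{Conclusions and Future Work}

The projection step of \cite{rg} can be fully accelerated on undirected networks whose links are independent of each other and across rounds. The rate is set by the spectral gap of a typical sample, and the nodes can reach it without knowing the distribution of the network.

Our constants are very large, and we have not tested the method numerically. A practical version would need a more efficient estimator of the weights. We also do not know whether the rate of Theorem \ref{th:main} can be attained with one vector per message for links with memory. Proposition \ref{prop:memory} shows that, up to a logarithm, the speed of information flow is no obstacle there.

\begin{thebibliography}{99}\small

\bibitem{aybat} N.~S. Aybat and M.~G\"urb\"uzbalaban. Decentralized computation of effective resistances and acceleration of consensus algorithms. arXiv:1708.07190, 2017.

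\bibitem{cfm} F.~R.~K. Chung, V.~Faber, and T.~A. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 7(3):443--457, 1994.

\bibitem{cp} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem{wave} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin, and A.~Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.

\bibitem{even} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.

\bibitem{hs} Z.~Hashin and S.~Shtrikman. A variational approach to the theory of the effective magnetic permeability of multiphase materials. \emph{J. Appl. Phys.}, 33:3125--3131, 1962.

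\bibitem{hendrikx} H.~Hendrikx, F.~Bach, and L.~Massouli\'e. Accelerated decentralized optimization with local updates for smooth and strongly convex objectives. arXiv:1810.02660, 2018.

\bibitem{kkt} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem{kovalev} D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.

\bibitem{ksr} D.~Kovalev, A.~Salim, and P.~Richt\'arik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. arXiv:2006.11773, 2020.

\bibitem{lilin} H.~Li and Z.~Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596, 2021.

\bibitem{loizou} N.~Loizou, M.~Rabbat, and P.~Richt\'arik. Provably accelerated randomized gossip algorithms. arXiv:1810.13084, 2018.

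\bibitem{markov} D.~Metelev, A.~Beznosikov, A.~Rogozin, A.~Gasnikov, and A.~Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.

\bibitem{metelev} D.~Metelev, A.~Rogozin, D.~Kovalev, and A.~Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817, 2023.

\bibitem{rg} A.~Rogozin and A.~Gasnikov. Projected gradient method for decentralized optimization over time-varying networks. arXiv:1911.08527, 2019.

\bibitem{towards} A.~Rogozin, V.~Lukoshkin, A.~Gasnikov, D.~Kovalev, and E.~Shulgin. Towards accelerated rates for distributed optimization over time-varying networks. arXiv:2009.11069, 2020.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.

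\bibitem{ss} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40(6):1913--1926, 2011.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:gap}}\label{ap:gap}

The following lemma holds for arbitrary vectors. Its proof uses a random trial vector, in the spirit of variational bounds for composite media \cite{hs}.

\begin{lem}\label{lem:key}
Let $(b_e)$ be a finite family of vectors in a Euclidean space, and let $\xi_e$ be independent Bernoulli variables with means $p_e$. Let $S\succ0$, $r_e=\|b_e\|_{S^{-1}}$ and $C\ge1$. Suppose that
\begin{align}\label{eq:hyp}
\sum_e\frac{p_e}{\max\{1,r_e\}}\,b_eb_e^\top\preceq CS .
\end{align}
If $\sum_e\xi_eb_eb_e^\top\succeq\lambda I$ with probability at least $\frac12$, where $\lambda>0$, then $S\succeq\dfrac{\lambda}{625C^2}I$.
\end{lem}

\begin{proof}
\emph{Step 1: corrections.} Call $e$ \emph{long} if $r_e\ge10C$, and \emph{short} otherwise. Number the long indices $1,\ldots,m$ so that $r_1\le\ldots\le r_m$, and put $r_0=10C$. For a long $e$, testing \eqref{eq:hyp} on $S^{-1}b_e$ gives $p_er_e^3\le Cr_e^2$, so $p_e\le\frac1{10}$. Define
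\[
\eta_e=\frac{\xi_e-p_e}{1-p_e},\qquad h_e=\frac{S^{-1}b_e}{r_e^2},\qquad M_e=I-\eta_eh_eb_e^\top .
\]
Then $\EE\eta_e=0$, $\EE\eta_e^2\le2p_e$, $\|h_e\|_S=1/r_e$ and $\ip{b_e}{h_e}=1$. If $\xi_e=1$, then $\eta_e=1$ and the range of $M_e$ is orthogonal to $b_e$.

Fix $j\in\{0,\ldots,m\}$ and a deterministic vector $z$. Let $z_j=z$ and $z_e=M_ez_{e-1}$ for $j<e\le m$. This sequence is a martingale, so
\[
\EE\|z_e-z_{e-1}\|_S^2\le\frac{2p_e}{r_e^2}\,\EE\ip{b_e}{z_{e-1}}^2\le\frac{2p_e}{r_e^2}\,\EE\ip{b_e}{z_m}^2 .
\]
Multiply by $r_e$, sum over $e$, and use \eqref{eq:hyp}:
\begin{align}\label{eq:incr}
\sum_{e=j+1}^m r_e\,\EE\|z_e-z_{e-1}\|_S^2\le2C\,\EE\|z_m\|_S^2 .
\end{align}
Let $D_j=M_m\cdots M_{j+1}-I$ and $q=\EE\|D_jz\|_S^2$. Martingale increments are orthogonal, so \eqref{eq:incr} gives $r_jq\le2C(\|z\|_S^2+q)$. Since $2C\le r_j/5$,
\begin{align}\label{eq:tail}
\EE\|D_jz\|_S^2\le\frac{5C}{2r_j}\|z\|_S^2 .
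\end{align}

\emph{Step 2: the trial vector.} Let $s$ be the smallest eigenvalue of $S$ and $x$ a corresponding unit eigenvector. Put $\psi_0=x$, $\psi_e=M_e\psi_{e-1}$ and $\psi=\psi_m$. By \eqref{eq:tail} with $j=0$, we have $\EE\|\psi-x\|_S^2\le s/4$. Therefore
\begin{align}\label{eq:close}
\EE\|\psi-x\|^2\le\tfrac14,\qquad \mathcal E:=\EE\|\psi\|_S^2\le\tfrac54s .
\end{align}

\emph{Step 3: its energy in the sample.} The variables $\xi_e$ of short indices are independent of $\psi$. By \eqref{eq:hyp},
\begin{align}\label{eq:short}
\sum_{e\text{ short}}\EE\big[\xi_e\ip{b_e}{\psi}^2\big]\le10C^2\mathcal E .
\end{align}
Now let $j$ be long. On the event $\xi_j=1$, the vector $\psi_j=\psi_{j-1}-\ip{b_j}{\psi_{j-1}}h_j$ is orthogonal to $b_j$. On this event $\ip{b_j}{\psi}=\ip{b_j}{D_j\psi_j}=a_j-a_j'$, where
\[
a_j=\ip{b_j}{D_j\psi_{j-1}},\qquad a_j'=\ip{b_j}{\psi_{j-1}}\,\ip{b_j}{D_jh_j}.
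\]
Neither $a_j$ nor $a_j'$ depends on $\xi_j$. Hence
\begin{align}\label{eq:long}
\EE\big[\xi_j\ip{b_j}{\psi}^2\big]\le2p_j\,\EE a_j^2+2p_j\,\EE (a_j')^2 .
\end{align}

The variable $a_j$ is the average over $\xi_j$ of $\ip{b_j}{D_j\psi_j}=\ip{b_j}{\psi-\psi_j}$. By Jensen's inequality and orthogonality of increments,
\[
\EE a_j^2\le\sum_{e=j+1}^m\EE\ip{b_j}{\psi_e-\psi_{e-1}}^2 .
\]
The ordering and \eqref{eq:hyp} give $\sum_{j=1}^{e-1}p_jb_jb_j^\top\preceq Cr_eS$. Exchanging the sums and applying \eqref{eq:incr}, we get
\[
\sum_{j=1}^mp_j\,\EE a_j^2\le C\sum_{e=1}^mr_e\,\EE\|\psi_e-\psi_{e-1}\|_S^2\le2C^2\mathcal E .
\]

The two factors of $a_j'$ are independent. For the first, $\EE\ip{b_j}{\psi_{j-1}}^2\le\EE\ip{b_j}{\psi}^2$. For the second, \eqref{eq:tail} gives
\[
\EE\ip{b_j}{D_jh_j}^2\le r_j^2\,\EE\|D_jh_j\|_S^2\le\frac{5C}{2r_j}.
\]
Using \eqref{eq:hyp} once more,
\[
\sum_{j=1}^mp_j\,\EE(a_j')^2\le\frac{5C}2\sum_{j=1}^m\frac{p_j}{r_j}\,\EE\ip{b_j}{\psi}^2\le\frac52C^2\mathcal E .
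\]
Together with \eqref{eq:close}--\eqref{eq:long}, these bounds yield
\begin{align}\label{eq:energy}
\EE\sum_e\xi_e\ip{b_e}{\psi}^2\le(10+4+5)\,C^2\mathcal E\le25C^2s .
\end{align}

\emph{Step 4: conclusion.} Let $\Omega$ be the event $\sum_e\xi_eb_eb_e^\top\succeq\lambda I$. By \eqref{eq:close} and the triangle inequality in $L^2$,
\[
\big(\EE[\|\psi\|^2\mathbb I_\Omega]\big)^{1/2}\ge\frac1{\sqrt2}-\frac12>\frac15 .
\]
So the left side of \eqref{eq:energy} is at least $\lambda/25$, and $s\ge\lambda/(625C^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
The subspace $\one^\perp$ contains all $b_e$ and is invariant under $S(c)$. Apply Lemma \ref{lem:key} on this subspace to $B$ copies of each $b_e$, with indicators $\xi_e(0),\ldots,\xi_e(B-1)$, and with $S=B^2S(c)$. Then $r_e=\sqrt{R_e(c)}/B$. By saturation,
\[
\frac{B}{\max\{1,r_e\}}=\frac{B^2}{\max\{B,\sqrt{R_e(c)}\}}\le4B^2\Phi_e(c)\le4\Gamma B^2c_e .
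\]
Thus \eqref{eq:hyp} holds with $C=4\Gamma$. Assumption \ref{as:net} allows $\lambda=1/(16\chi)$. The lemma gives $B^2S(c)\succeq(400\Gamma)^{-2}\chi^{-1}I$ on $\one^\perp$.
\end{proof}

\section{Proof of Theorem \ref{th:cons}}\label{ap:cons}

\begin{lem}\label{lem:dyn}
Let $\sigma\in(0,\frac14]$. Let $(H_k,S_k)$ be i.i.d.\ pairs of symmetric operators on a Euclidean space, with means $H\succeq0$ and $S$. Suppose that
\begin{align}\label{eq:cond}
\sigma^2I\preceq S\preceq I,\qquad\sigma H\preceq S,\qquad\EE H_k^2\preceq\tfrac12H,\qquad\EE[S_kS^{-1}S_k]\preceq\tfrac12H+\sigma I .
\end{align}
Starting from deterministic $x_0,v_0$, let
\begin{align}\label{eq:dyn}
y_k=(1-\sigma)x_k+v_k,\qquad x_{k+1}=y_k-H_ky_k,\qquad v_{k+1}=v_k-S_ky_k .
\end{align}
Define
\[
\Psi_k=(1-\sigma)\|x_k\|^2+\|v_k\|_{S^{-1}}^2,\qquad D_k=\|y_k-x_k\|^2+\sigma\|y_k\|^2+\|y_k\|_H^2 ,
\]
and let $\EE_k$ be the expectation over $(H_k,S_k)$. Then
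\begin{enumerate}
\item $\|y_k\|^2\le2\Psi_k$ and $\frac12D_k\le\Psi_k-\EE_k\Psi_{k+1}\le2D_k$;
\item $\EE\Psi_{T_0}\le\frac12\Psi_0$ for $T_0=\lceil56/\sigma\rceil$, and $\EE\Psi_k\le2^{1-\sigma k/57}\Psi_0$ for all $k$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $k$ from $x,y,v$ and $D$.

1. The first inequality follows from $S\preceq I$. For the others, expand $\Psi_{k+1}$ and use
\[
2\ip vy=2\|y\|^2-(1-\sigma)\big(\|x\|^2+\|y\|^2-\|y-x\|^2\big).
\]
This gives the identity
\begin{align*}
\Psi_k-\EE_k\Psi_{k+1}={}&(1-\sigma)\|y-x\|^2+2\sigma\|y\|^2\\
&+(1-\sigma)\big(2\|y\|_H^2-\EE_k\|H_ky\|^2\big)-\EE_k\|S_ky\|_{S^{-1}}^2 .
\end{align*}
The right side is at most $2D$. By \eqref{eq:cond}, it is at least $\frac34\|y-x\|^2+\sigma\|y\|^2+(\frac98-\frac12)\|y\|_H^2\ge\frac12D$.

2. Let $\Theta_k=\ip{x_k}{S^{-1}v_k}$ and $a=\|v\|_{S^{-1}}$. Then $\sigma|\Theta_k|\le a\|x\|\le\Psi_k$, and
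\[
\EE_k\Theta_{k+1}-\Theta_k=a^2-\sigma\Theta_k-\|y\|^2-\ip{Hy}{S^{-1}v}+\EE_k\ip{H_ky}{S^{-1}S_ky}.
\]
We have $\|y\|^2\le D/\sigma$ and $\|x\|^2\le2D/\sigma$. By \eqref{eq:cond} and the Cauchy--Schwarz inequality,
\begin{align*}
\sigma|\Theta_k|&\le\tfrac14a^2+2D/\sigma,\\
|\ip{Hy}{S^{-1}v}|&\le\|y\|_H\,a/\sqrt\sigma\le\tfrac14a^2+D/\sigma,\\
|\EE_k\ip{H_ky}{S^{-1}S_ky}|&\le\big(\sigma^{-2}\,\EE_k\|H_ky\|^2\big)^{1/2}\big(\EE_k\|S_ky\|_{S^{-1}}^2\big)^{1/2}\le D/\sigma .
\end{align*}
Thus $\EE_k\Theta_{k+1}-\Theta_k\ge\frac12a^2-5D/\sigma$, and so
\[
\sigma\Psi_k\le\sigma\|x\|^2+\sigma a^2\le12D_k+2\sigma(\EE_k\Theta_{k+1}-\Theta_k).
\]
By part 1, $\EE\Psi_k$ is nonincreasing and $\sum_k\EE D_k\le2\Psi_0$. Summing over $k<T$ gives $\sigma T\,\EE\Psi_T\le24\Psi_0+4\Psi_0$. Hence $\EE\Psi_{T_0}\le\frac12\Psi_0$. The last claim follows by applying this conditionally at multiples of $T_0\le57/\sigma$.
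\end{proof}

\begin{lem}\label{lem:stable}
Let parts 1 and 2 of Assumption \ref{as:net} hold and let $c$ be stable. Then the pairs $(H_k,A_k(c)+\sigma^2I)$ satisfy \eqref{eq:cond} on $\RR^n$. If also $\lambda_2(A(c))\ge\sigma^2$, then the pairs $(H_k,A_k(c))$ satisfy \eqref{eq:cond} on $\one^\perp$.
\end{lem}

\begin{proof}
We have $\sigma H\preceq A(c)\preceq\frac14H\preceq\frac1{32}I$, which gives the first two conditions in both cases. By independence of the links,
\[
\EE H_k^2=H^2+\sum_ep_e(1-p_e)\|b_e\|^2b_eb_e^\top\preceq\tfrac14H .
\]
Let $S_k$ be the second member of the pair and $S$ its mean. In both cases $S\succeq\frac12S(c)$ on the relevant space, so $c_e^2\|b_e\|_{S^{-1}}^2\le2c_e^2R_e(c)\le\frac14$ by stability. Therefore
\[
\EE[S_kS^{-1}S_k]=S+\sum_ep_e(1-p_e)c_e^2\|b_e\|_{S^{-1}}^2b_eb_e^\top\preceq\tfrac14H+\sigma^2I+\tfrac14H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
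Theorem \ref{th:gap} gives $\lambda_2(A(c))\ge(\frac94-1)\sigma^2\ge\sigma^2$. Algorithm \ref{alg:cons} applies \eqref{eq:dyn}, with $S_k=A_k(c)$, $x_0=0$ and $v_0=\sigma z$, to each row $z$ of $Z$. Both $\operatorname{span}(\one)$ and $\one^\perp$ are invariant.

On $\operatorname{span}(\one)$ we have $H_k=A_k(c)=0$, so $y_k=(1-(1-\sigma)^{k+1})z$ and the output is $z$.

On $\one^\perp$, Lemmas \ref{lem:dyn} and \ref{lem:stable} apply, and $\Psi_0\le\|z\|^2$. Hence $\EE\|y_T\|^2\le4\cdot2^{-\sigma T/57}\|z\|^2\le\frac\eps4\|z\|^2$. Since $T\ge1/\sigma$, the denominator in the output is at least $\frac12$. This proves the error bound.

Finally, the means of $x_k,y_k,v_k$ obey \eqref{eq:dyn} with the constant pair $(H,A(c))$. So the formal power series $y(t)=\sum_kt^k\,\EE y_k$ satisfies
\[
\Big[(1-t)\big(I-(1-\sigma)t(I-H)\big)+tA(c)\Big]y(t)=\sigma z .
\]
The polynomial in brackets has symmetric coefficients and constant term $I$. Its inverse therefore has symmetric coefficients, and $\EE\cM$ is self-adjoint.
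\end{proof}

\section{Proof of Theorem \ref{th:weights}}\label{ap:weights}

\begin{lem}\label{lem:probe}
Let parts 1 and 2 of Assumption \ref{as:net} hold, let $c$ be stable, and let $\zeta$ be the output of Algorithm \ref{alg:probe}. For every nonzero $b\in\RR^n$, with $R=b^\top S(c)^{-1}b$,
\[
\EE\ip\zeta b^2\le2R,\qquad\PP\big(\ip\zeta b^2\ge R/128\big)\ge10^{-6}.
\]
\end{lem}

\begin{proof}
Number the rounds of the probe backwards, as $T_0-1,\ldots,0$. The graphs are still i.i.d.\ in this order. Write $S_k=A_k(c)+\sigma^2I$. Let $g_k$ be the vector $g$ of round $k$, and let $n_k$ be the remaining noise $\sqrt\sigma g'+\sum_e\xi_e(k)g_eb_e$. The probe reads $\alpha_{T_0}=\zeta_{T_0}=0$,
\[
u_k=(I-H_k)\alpha_{k+1}-S_k\zeta_{k+1}+g_k+n_k,\qquad\alpha_k=(1-\sigma)u_k-g_k,\qquad\zeta_k=\zeta_{k+1}+u_k ,
\]
and it returns $\zeta=\zeta_0$.

For the analysis, run \eqref{eq:dyn} with the same matrices from $x_0=0$ and $v_0=b$, so that $\Psi_0=R$. Substitution shows that
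\[
\ip{\alpha_k}{x_k}+\ip{\zeta_k}{v_k}=\ip{\alpha_{k+1}}{x_{k+1}}+\ip{\zeta_{k+1}}{v_{k+1}}+\ip{g_k}{y_k-x_k}+\ip{n_k}{y_k}.
\]
Summing over $k$, we see that conditionally on the graphs, $\ip\zeta b$ is a centered Gaussian variable with variance
\[
Q=\sum_{k<T_0}\Big(\|y_k-x_k\|^2+\sigma\|y_k\|^2+\|y_k\|_{H_k}^2\Big).
\]
The matrix $H_k$ is independent of $y_k$. Lemmas \ref{lem:dyn} and \ref{lem:stable} give $\EE Q=\sum_{k<T_0}\EE D_k\le2R$, which is the first claim.

The means $\bar x_k,\bar y_k,\bar v_k$ obey \eqref{eq:dyn} with the constant pair $(H,S(c))$. This pair satisfies \eqref{eq:cond} by Jensen's inequality. Let $\bar D_k$ be the corresponding values of $D_k$. By Lemma \ref{lem:dyn},
\[
R/4\le\sum_{k<T_0}\bar D_k\le2R,\qquad\|\bar y_k\|^2\le2R .
\]
Define $\tilde Q$ like $Q$, with $\bar x_k,\bar y_k$ in place of $x_k,y_k$, but with the same random $H_k$. Then $\EE\tilde Q=\sum_{k<T_0}\bar D_k\le2R$. Since $\ip{b_e}{\bar y_k}^2\le R/4$,
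\[
\operatorname{Var}\tilde Q\le\sum_{k<T_0}\sum_ep_e\ip{b_e}{\bar y_k}^4\le R^2/2,\qquad\text{so}\qquad\EE\tilde Q^2\le5R^2 .
\]
The mixed sum
\[
\sum_{k<T_0}\Big(\ip{y_k-x_k}{\bar y_k-\bar x_k}+\sigma\ip{y_k}{\bar y_k}+\ip{y_k}{H_k\bar y_k}\Big)
\]
has mean $\sum_{k<T_0}\bar D_k\ge R/4$ and is at most $(Q\tilde Q)^{1/2}$. Let $\pi=\PP(Q\ge R/128)$. Splitting according to this event and using H\"older's inequality,
\[
\frac R4\le\EE(Q\tilde Q)^{1/2}\le\Big(\frac R{128}\cdot2R\Big)^{1/2}+(2R)^{1/2}(5R^2)^{1/4}\pi^{1/4}=\frac R8+(20\pi)^{1/4}R .
\]
Hence $\pi\ge10^{-5}$. The square of a standard Gaussian variable exceeds $1$ with probability more than $0.3$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weights}]
The round count and message size are immediate. Consider one stage and condition on its initial weights $c$, assumed stable. The probes use disjoint sets of new rounds, so they are independent.

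Fix $e$ and $s$. By Lemma \ref{lem:probe}, the sum $\sum_t\ip{\zeta^{s,t}}{b_e}^2$ is below $R_e(c)/128$ with probability at most $(1-10^{-6})^{m_0}<0.1$. By Markov's inequality, it exceeds $20m_0R_e(c)$ with probability at most $0.1$. By Hoeffding's inequality, the median over $s$ lies between these two bounds except with probability $\exp(-0.18\,\ell)\le\beta/(n^2J)$. So with probability at least $1-\beta/J$ we have $R_e(c)\le\hat R_e\le\theta^2R_e(c)$ for all $e$, and consequently
\begin{align}\label{eq:est}
\Phi(c)/\theta\le\hat\Phi\le\Phi(c).
\end{align}

We use the following scaling property, which drives the iteration in \cite{cp}. If $c^1\le\omega c^2$ with $\omega\ge1$, then $S(c^1)\preceq\omega S(c^2)$, and hence
\begin{align}\label{eq:scale}
\Phi(c^1)\le\sqrt\omega\,\Phi(c^2).
\end{align}

Assume \eqref{eq:est}, and let $c'=\max\{\sigma,\hat\Phi/\theta\}$ be the new weights. Then $c\le\Phi(c)\le\theta^2c'$. By \eqref{eq:scale}, $\hat\Phi/\theta\le\Phi(c)/\theta\le\Phi(c')$. Also $\sigma\le\Phi(c')$, so $c'$ is stable.

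Suppose that $c$ is $\omega$-saturated. Then $c'\le\Phi(c)\le\omega c$, and \eqref{eq:scale} gives
\[
\Phi(c')\le\sqrt\omega\,\Phi(c)\le\theta^2\sqrt\omega\,c' .
\]
Thus $c'$ is $\theta^2\sqrt\omega$-saturated.

The initial weights $c\equiv\sigma$ are stable and $\sigma^{-1}$-saturated. By induction and a union bound, with probability at least $1-\beta$ the final weights are stable and saturated with constant $\theta^4(1/\sigma)^{2^{-J}}\le2\theta^4$.
\end{proof}

\section{Proof of Theorem \ref{th:outer}}\label{ap:outer}

The algorithm commutes with translations by elements of $K$, so we may assume $X^*=0$. Define
\[
\hat F(X)=F(X)-F(0)-\ip{\nabla F(0)}X,\qquad\hat\Lambda_k=\Lambda_k+\nabla F(0),\qquad\gamma=\frac{\tau^2}\mu=\frac1{25L}.
\]
The function $\hat F$ is $\mu$-strongly convex and $L$-smooth, with minimum $\hat F(0)=0$. Both $\nabla F(0)$ and $\Delta_k$ lie in $K^\perp$, so $\hat\Lambda_k\in K^\perp$.

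Fix an iteration and condition on the past. We drop the index $k$ and mark the next iterate by $+$. With $G=\nabla\hat F(U)+\hat\Lambda^+$, the updates give
\begin{align}\label{eq:upd}
Z^++\frac\tau\mu G=(1-\tau)Z+\tau U,\qquad X^+=(1-\tau)X+\tau Z^+=U-\gamma G .
\end{align}

\emph{Primal part.} Let $P=\hat F(X)+\frac\mu2\|Z\|^2$. Smoothness at $U$, convexity between $U$ and $X$, and strong convexity between $U$ and $0$ give
\[
\hat F(X^+)\le(1-\tau)\hat F(X)-\frac{\tau\mu}2\|U\|^2+\tau\ip{\nabla\hat F(U)}{Z^+}+\frac{L\gamma^2}2\|G\|^2 .
\]
Taking squared norms in the first equation of \eqref{eq:upd},
\[
\frac\mu2\|Z^+\|^2+\tau\ip G{Z^+}+\frac\gamma2\|G\|^2\le\frac{(1-\tau)\mu}2\|Z\|^2+\frac{\tau\mu}2\|U\|^2 .
\]
Adding the two inequalities, we obtain
\begin{align}\label{eq:primal}
P^+\le(1-\tau)P-\frac\gamma4\|G\|^2-\tau\ip{\hat\Lambda^+}{Z^+}.
\end{align}

\emph{Dual part.} By Theorem \ref{th:cons} with $\eps=1/400$, the operator $\mathcal Q=\frac12(I-\EE\cM)$ on $K^\perp$ is self-adjoint with spectrum in $[\frac{19}{40},\frac{21}{40}]$. So $\cN=\mathcal Q^{-1}-I$ has spectrum in $[\frac{19}{21},\frac{21}{19}]$. Let $D=\frac\gamma2\|\hat\Lambda\|_\cN^2$, and let $Z_\perp$ be the component of $\tilde Z$ in $K^\perp$. Then
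\[
\EE\Delta=\mathcal QZ_\perp,\qquad\EE[\cN\Delta]=\EE[Z_\perp-\Delta],\qquad\EE\|\Delta\|^2\le\big(\tfrac{21}{40}\big)^2\|Z_\perp\|^2 .
\]
Moreover,
\[
D^+-D=\tau\ip{\hat\Lambda}{\cN\Delta}+\frac\mu2\|\Delta\|_\cN^2,\qquad
\tau\ip{\hat\Lambda^+}{Z^+}=\tau\ip{\hat\Lambda}{Z_\perp-\Delta}+\mu\ip\Delta{Z_\perp-\Delta}.
\]
The terms containing $\hat\Lambda$ have equal expectations. Therefore
\[
\EE\big[D^+-D-\tau\ip{\hat\Lambda^+}{Z^+}\big]\le\mu\Big[\big(1+\tfrac{21}{38}\big)\big(\tfrac{21}{40}\big)^2-\tfrac{19}{40}\Big]\|Z_\perp\|^2\le0 .
\]
Together with \eqref{eq:primal}, this gives
\begin{align}\label{eq:both}
\EE\Big[P^++D^++\frac\gamma4\|G\|^2\Big]\le(1-\tau)P+D .
\end{align}

\emph{Contraction.} By \eqref{eq:upd} and smoothness,
\[
\|\hat\Lambda^+\|\le\|G\|+\|\nabla\hat F(U)\|\le(1+L\gamma)\|G\|+\sqrt{2LP^+}.
\]
Hence $D^+\le\gamma\|\hat\Lambda^+\|^2\le3\gamma\|G\|^2+P^+$. Since $\tau\le\frac15$, this implies $\frac\gamma4\|G\|^2\ge\frac\tau4(D^+-P^+)$. Put $\Upsilon=(1-\frac\tau4)P+(1+\frac\tau4)D$. Then \eqref{eq:both} yields
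\[
\EE\Upsilon^+\le(1-\tau)P+D\le\Big(1-\frac\tau5\Big)\Upsilon .
\]
Initially $P_0\le L\|X_0\|^2$ and $D_0\le\gamma\|\nabla F(0)\|^2$, so $\Upsilon_0\le Lr_0^2$. Finally, $\|X_N\|^2\le2P_N/\mu\le3\Upsilon_N/\mu$ and $\tau/5=1/(25\sqrt\kappa)$. This proves the theorem. \qed

\end{document}
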